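\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\indeg}{indeg}
\DeclareMathOperator{\res}{res}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Time Efficient Online $k$-server Algorithms on Graphs with Few Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
On a tree with $n$ nodes, the $k$-server algorithm of Chrobak and Larmore is
$k$-competitive, and Khadiev and Yagafarov implemented it with $O(n)$
preprocessing time and $O(k\log k)$ time per query. We ask what remains of this
on a connected unweighted graph with $g\geq 1$ independent cycles. Reading the
algorithm as a chip-firing game, we extend it to every such graph. With $k+g$
servers, its worst-case competitive ratio against $k$ offline servers is exactly
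$2k(k+g)/(k+1)$, and a query takes $O((k+g)\log(k+g))$ time. We then remove the
extra servers and obtain a deterministic $O(g^4k)$-competitive $k$-server
algorithm with query time $O(g^2k\log(k+g))$. So, for every fixed $g$, all three
bounds for trees hold up to constant factors.
\end{abstract}

\section{Introduction}
An online algorithm has to answer each query before it sees the next one, and it
is usually judged by its competitive ratio alone. In this paper we also count the
time that it spends on a query. In the $k$-server problem \cite{mms90}, queries
are nodes of a graph, one of $k$ servers has to visit each of them, and the cost
is the total distance traveled. No deterministic algorithm has a ratio below $k$
if the graph has $n>k$ nodes \cite{mms90}.

For trees, Chrobak and Larmore \cite{cl91} achieved the ratio $k$ with a simple
rule that extends the Double Coverage algorithm for the line \cite{ckpv91}. Its
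implementations process a query in time $O(k^2+k\log n)$ \cite{kkmsy},
$O(k(\log n)^2)$ \cite{ky20} and $O(k\log k)$ \cite{ky24}. The last one, by
Khadiev and Yagafarov, uses $O(n)$ preprocessing time. The rule has also been
studied with extra servers on trees \cite{bejkp18}, and as a building block for
algorithms that work in the tight span of a metric \cite{lo06}.

Much less is known once the graph has a cycle. The work function algorithm is
$(2k-1)$-competitive on all metrics \cite{kp95}, and it was recently shown to be
$k$-competitive \cite{ckz26}. However, its known implementations have a query time
that is exponential in $k$ or grows with the number of past queries (see
\cite{cc26}). For the circle, Fiat, Rabani, Ravid and Schieber \cite{frrs94} gave
a direct deterministic algorithm with ratio $O(k^3)$. Randomized algorithms can
use a random spanning tree \cite{akpw95}, and they reach polylogarithmic ratios
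with running times that are polynomial in the size of the metric
\cite{cc26,oai26}. We consider deterministic algorithms only.

Our question is whether the Chrobak--Larmore rule and its fast implementation need
a tree, and what each cycle costs. We start from an auxiliary quantity in
\cite{ky24}. That implementation passes a number $b$ down the tree, which is the
number of phases during which no server separates a node from the query. The whole
change of the configuration turns out to be the graph Laplacian of $b$. In other
words, the servers play a chip-firing game, and this game makes sense on any
graph. We prove the following for connected unweighted graphs with $n$ nodes and
$n-1+g$ edges, where $g\geq1$.
\begin{itemize}
\item The rule extends to a memoryless algorithm with $k+g$ servers that is
$\frac{2k(k+g)}{k+1}$-competitive against $k$ offline servers
(Theorem~\ref{th:ratio}). It needs $O(n+g)$ time for preprocessing and
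$O((k+g)\log(k+g))$ time for a query (Theorem~\ref{th:time}).
\item For all $k$ and $g$, this ratio is attained on some graph from some initial
configuration. With one server fewer, every graph has an initial configuration
from which no algorithm that uses only chip-firing moves is competitive
(Theorem~\ref{th:lower}).
\item Without extra servers, there is an $O(g^4k)$-competitive algorithm with query
time $O(g^2k\log(k+g))$ (Theorem~\ref{th:main}). For fixed $g$, this means ratio
$O(k)$, preprocessing time $O(n)$ and query time $O(k\log k)$.
\end{itemize}
Even for a single cycle, we know of no earlier deterministic $O(k)$-competitive
algorithm whose query time is bounded by a polynomial in $k$.

Our tools come from the theory of chip-firing \cite{d90,bn07}, whose connection
with server problems seems to be new. The number $g$ of extra servers is the one
that appears in the Riemann--Roch theorem of Baker and Norine \cite{bn07}. We use
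break divisors \cite{mz08}, the submodular function that An, Baker, Kuperberg and
Shokrieh \cite{abks14} use to study them, and their idea of firing its extremal
sets. Reversals of paths and cuts in an orientation come from \cite{g07,b17}. In
Section~\ref{sec:round} we split servers into tokens as in \cite{cc26}, and we
remove a fractional surplus by superadditive rounding of subtree sums as in
\cite{bcllm18}. Apart from Lemma~\ref{lm:virt} and textbook algorithms, everything
that we need is proved below.

\section{Preliminaries}
\subsection{$k$-server Problem on Graphs}
Let $G=(V,E)$ be a simple connected graph with edges of length one, $|V|=n$ and
$|E|=n-1+g$. A \emph{configuration} is a function $D:V\to\mathbb{Z}_{\geq0}$ that
gives the number of servers at each node. An input $I$ is a sequence of queries
$q\in V$. After each query, some server must be at $q$. All servers may move, and
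the cost is the sum of the distances they move. A \emph{step} is a move of one
server along one edge.

Let $1\leq k\leq n$, and let $\opt(I)$ be the minimal cost of serving $I$ with $k$
servers that start in a given configuration $X_0$. An online algorithm, with $k$
or more servers, is \emph{$c$-competitive} if its cost is at most
$c\cdot\opt(I)+O(1)$ for all $I$. In bounds on costs, $O(1)$ may depend on $G$ and
$k$, but not on $I$. Time is measured on a word RAM.

\subsection{Rooted Trees}
We fix a spanning tree $T$ of $G$ with a root $r$, and write $T_v$ for the set of
descendants of $v$, including $v$. The $g$ edges outside $T$ are \emph{chords}.
The \emph{virtual tree} of a set $W\subseteq V$ has as nodes all lowest common
ancestors of pairs from $W$, including the nodes of $W$. Each node is joined to its
closest proper ancestor among them.

\begin{lemma}[\cite{ky24}, using \cite{bf00,bf04}]\label{lm:virt}
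After $O(n)$ preprocessing of $T$:
(i) the virtual tree of $W$, which has at most $2|W|$ nodes, can be built together
with its edge lengths in time $O(|W|\log|W|)$;
(ii) the node at a given distance from $u$ on the path in $T$ from $u$ to $v$ can
be found in time $O(1)$.
\end{lemma}

\subsection{Chip-firing}
Let $\one_S$ be the indicator of a set $S$, and let $\one_v=\one_{\{v\}}$. For
$D:V\to\mathbb{Z}$, let $D(S)=\sum_{v\in S}D(v)$. Let $m(S)$ be the number of
edges inside $S$, and $m(S,S')$ the number of edges between disjoint sets $S$ and
$S'$. The Laplacian of $f:V\to\mathbb{Z}$ is
$(Lf)(v)=\sum_{w:\,vw\in E}(f(v)-f(w))$. To \emph{pull} a set $A$ means to move one
server into $A$ along each edge between $V\setminus A$ and $A$. This changes $D$
to $D+L\one_A$.

Following \cite{abks14}, let
\[\sigma_D(S)=D(S)+|S|-m(S).\]
Counting edges gives, for all sets $S$ and $A$,
\begin{equation}\label{eq:sub}
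\sigma_D(S)+\sigma_D(A)=\sigma_D(S\cup A)+\sigma_D(S\cap A)
+m(S\setminus A,A\setminus S).
\end{equation}
We also have
$(L\one_A)(S)=m(S\cap A,V\setminus(S\cup A))-m(S\setminus A,A\setminus S)$.
Therefore,
\begin{equation}\label{eq:pull}
\sigma_{D+L\one_A}(S)=\bigl[\sigma_D(S\cup A)-\sigma_D(A)\bigr]+\sigma_D(S\cap A)
+m(S\cap A,V\setminus(S\cup A)).
\end{equation}

We call $D$ \emph{admissible} if $\sigma_D(S)\geq1$ for all nonempty $S$. For such
$D$, a set $S$ is \emph{tight} if $\sigma_D(S)=1$. Taking singletons shows that an
admissible $D$ is nonnegative. Adding servers preserves admissibility. By
\eqref{eq:sub}, a tight set induces a connected subgraph, and the union of two
intersecting tight sets is tight.

Let $B_0$ consist of $g$ servers, one at a chosen end of each chord. It is
admissible, because a nonempty $S$ spans at most $|S|-1$ edges of $T$ and at most
$B_0(S)$ chords. Configurations of this form are the break divisors of
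\cite{mz08,abks14}.

\section{Algorithm}\label{sec:alg}
Let $D$ be admissible with $D(V)>g$, and let $q$ be a node. If some tight set
contains $q$, then there is a largest one, which we call the \emph{cell} of $q$. A
\emph{phase} pulls the cell. The procedure $\textsc{Serve}(q)$ performs phases
until no tight set contains $q$.

On a tree, the tight sets are the connected sets without servers. So the cell is
the component of $q$ after the occupied nodes are deleted, and \textsc{Serve} is
the Chrobak--Larmore rule. In general, a cell contains exactly one server for each
of its independent cycles, and these servers do not move.

\begin{lemma}\label{lm:phase}
Let $A$ be the cell of $q$. Then $D'=D+L\one_A$ is admissible. A set $S\ni q$ is
tight for $D'$ iff it is tight for $D$, $S\subseteq A$ and $m(S,V\setminus A)=0$.
The procedure $\textsc{Serve}(q)$ stops, and its final configuration remains
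admissible after a server is removed from $q$.
\end{lemma}
\begin{proof}
Let $S\neq\emptyset$. The three terms of \eqref{eq:pull} are nonnegative. The
first is positive iff $S\not\subseteq A$, by the maximality of $A$. The second is
positive iff $S$ meets $A$. So $D'$ is admissible. In particular $D'\geq0$, so the
servers needed for the pull are present. If $q\in S$, then the sum is $1$ iff the
terms are $0,1,0$, which is the stated condition.

Since $\sigma_D(V)=D(V)+1-g\geq2$, we have $A\neq V$. Hence some edge leaves $A$,
and the next cell, if there is one, is strictly smaller. At the end,
$\sigma\geq2$ on all sets that contain $q$, which is the last claim. \qed
\end{proof}

Section~\ref{sec:round} needs a version that brings $N$ servers to each query. So
we define $\textsc{Cover}_N$ for all $N\geq1$ in Algorithm~\ref{alg:cover}. It has
\[K=Nk+g\]
servers and starts from $D_0=NX_0+B_0$. By Lemma~\ref{lm:phase}, each call of
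\textsc{Serve} receives an admissible configuration, and it has at least
$K-N+1>g$ servers. The algorithm is memoryless: the new configuration depends only
on the old one and on $q$.

\begin{algorithm}[ht]
\caption{$\textsc{Cover}_N(q)$. Processing a query $q$ in a configuration $D$.}
\label{alg:cover}
\begin{algorithmic}
\For{$j\in\{1,\dots,N\}$}
  \While{some tight set of $D$ contains $q$}\Comment{$\textsc{Serve}(q)$}
    \State $D\gets D+L\one_A$, where $A$ is the cell of $q$
  \EndWhile
  \State $D\gets D-\one_q$\Comment{One server is set aside at $q$}
\EndFor
\State $D\gets D+N\one_q$
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio}
We need two lemmas. The first is a least action principle (compare \cite{bs13}).
It says that the algorithm pulls a node only when it has to.

\begin{lemma}\label{lm:least}
Let $u:V\to\mathbb{Z}_{\geq0}$, and suppose that $D$ and $D+Lu-\one_q$ are
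admissible. Then $u\geq1$ on every set $A\ni q$ that is tight for $D$.
\end{lemma}
\begin{proof}
Let $D^*=D+Lu$, $Z=\{v\in A:u(v)=0\}$ and $U=A\setminus Z$. Assume that
$Z\neq\emptyset$. We have $(Lu)(Z)\leq-m(Z,U)$. So, by \eqref{eq:sub},
\[1=\sigma_D(A)=\sigma_D(Z)+\sigma_D(U)-m(Z,U)\geq\sigma_{D^*}(Z)+\sigma_D(U).\]
If $U\neq\emptyset$, then both terms on the right are positive. If $U=\emptyset$,
then $q\in Z$ and $\sigma_{D^*}(Z)\geq2$. Both cases are impossible. \qed
\end{proof}

The second lemma lets us imitate any step of an offline server by a single pull,
with the help of $g$ additional servers.

\begin{lemma}\label{lm:step}
Let $B$ be admissible and $vw\in E$. There is a set $A$, possibly empty, such that
$v\notin A$, $\sigma_B(A)\leq1$, and $B'=B+\one_v-\one_w+L\one_A$ is admissible.
\end{lemma}
\begin{proof}
If no tight set contains $w$ and avoids $v$, then $A=\emptyset$ works. Otherwise,
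let $A$ be the union of all such sets, which is tight. For $S\neq\emptyset$, the
value $\sigma_{B'}(S)$ is $\one_S(v)-\one_S(w)$ plus the three nonnegative terms of
\eqref{eq:pull} for $D=B$.

Suppose that $w\in S$. Then the second term is positive. Moreover, either
$v\in S$, or the third term counts the edge $vw$. So $\sigma_{B'}(S)\geq1$.

Suppose that $w\notin S$. We are done if $v\in S$ or if $S$ meets $A$. Otherwise,
$S\cup A$ contains $w$, avoids $v$ and is larger than $A$. So it is not tight, and
the first term is positive. \qed
\end{proof}

\begin{theorem}\label{th:ratio}
On an input $I$, the servers of $\textsc{Cover}_N$ make at most
\[2KN\cdot\frac{Nk}{Nk+1}\cdot\opt(I)+O(1)\]
steps. In particular, $\textsc{Cover}_1$, which has $k+g$ servers, is
$\frac{2k(k+g)}{k+1}$-competitive against $k$ offline servers.
\end{theorem}
\begin{proof}
\emph{Two potentials.} For $f:V\to\mathbb{Z}$, let $D_f=D_0+Lf$ and
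\[\Phi(f)=\sum_{v}f(v)\bigl(D_0(v)+D_f(v)\bigr),\qquad
\Psi(f)=\frac{\Phi(f)}2+\sum_v f(v)\Bigl(1-\frac{\deg v}2\Bigr).\]
The operator $L$ is symmetric, and $\sum_{v\in A}\deg v=2m(A)+m(A,V\setminus A)$.
Hence
\begin{align}
\Phi(f+\one_A)-\Phi(f)&=2D_f(A)+m(A,V\setminus A),\label{eq:phi}\\
\Psi(f+\one_A)-\Psi(f)&=\sigma_{D_f}(A).\label{eq:psi}
\end{align}
Suppose that $D_f\geq0$, and let $vw$ be an edge with $f(v)>f(w)$. For
$S=\{z:f(z)\geq f(v)\}$ we have $f(v)-f(w)\leq(Lf)(S)\leq K$. So
$f(z)=f(r)+O(1)$ for all nodes $z$. Summing the coefficients of $f$, we obtain
\begin{equation}\label{eq:height}
\Phi(f)=2Kf(r)+O(1),\qquad\Psi(f)=(Nk+1)f(r)+O(1).
\end{equation}

\emph{The offline solution.} Take an optimal solution and replace each of its
servers by $N$ copies. The copies form a configuration $Y$ with $Y(V)=Nk$. They
make $N\opt(I)$ steps, which we perform one at a time, and $Y(q)\geq N$ whenever a
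query $q$ is served. We maintain an admissible $B$ and a function $F$ with
$D_F=Y+B$, starting from $B=B_0$ and $F=0$. When a copy steps from $v$ to $w$, we
apply Lemma~\ref{lm:step}, and replace $B$ by $B'$ and $F$ by $F+\one_A$. This
preserves $D_F=Y+B$.

Before the step, the moving copy is outside $A$. So, by \eqref{eq:psi}, $\Psi(F)$
grows by $Y(A)+\sigma_B(A)\leq Nk$. At the end of the input, \eqref{eq:height}
gives
\begin{equation}\label{eq:F}
F(r)\leq\frac{Nk}{Nk+1}\cdot N\opt(I)+O(1).
\end{equation}

\emph{The online solution.} Let $f(v)$ be the number of cells pulled so far that
contained $v$. Then $D_f$ is the online configuration, including the servers set
aside. Let the offline solution move first on each query. We claim that $f\leq F$
at all times. Offline steps do not decrease $F$. Consider a phase for a query $q$
with $j<N$ servers set aside, and let $D=D_f-j\one_q$ and $u=F-f$. Then
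\[D+Lu-\one_q=\bigl(Y-(j+1)\one_q\bigr)+B\]
is admissible. By Lemma~\ref{lm:least}, $f<F$ on the cell, so the phase preserves
$f\leq F$.

A phase with cell $A$ makes $m(A,V\setminus A)$ steps. By \eqref{eq:phi} and
\eqref{eq:height}, the total number of steps is at most
$\Phi(f)\leq2KF(r)+O(1)$. It remains to apply \eqref{eq:F}. \qed
\end{proof}

For $g=0$, the true ratio of $\textsc{Cover}_1$ is $k$ \cite{cl91}. A single cycle
already raises it to $2k$, by the next theorem. The proof is in
Appendix~\ref{apx:lower}.

\begin{theorem}\label{th:lower}
Let $k,g\geq1$.
(i) For some graph with $g$ independent cycles, and some choice of $T$, $B_0$ and
$X_0$, the competitive ratio of $\textsc{Cover}_1$ is exactly
$\frac{2k(k+g)}{k+1}$.
(ii) Every connected graph with $g$ independent cycles and $n\geq k$ nodes has an
admissible configuration of $k+g-1$ servers from which no algorithm that moves
only by pulling sets is competitive against $k$ offline servers.
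\end{theorem}

\subsection{Preprocessing}
To find cells quickly, we maintain an orientation of $G$ such that
\[y(v):=D(v)+1-\indeg(v)\geq0\quad\text{for all }v.\]
We think of $y$ as a collection of $y(V)=D(V)-g+1$ \emph{markers}. If $in(S)$ is
the number of edges directed into $S$ from outside, then
\begin{equation}\label{eq:marker}
\sigma_D(S)=y(S)+in(S).
\end{equation}
We store only the positions of the servers and markers and the directions of the
chords. This takes $O(K)$ words and determines the rest of the orientation.
Indeed, let $c(v)$ be the number of chords directed into $v$. Summing the
indegrees over $T_v$ shows that, for $v\neq r$, the number
\begin{equation}\label{eq:dir}
1+D(T_v)-y(T_v)-c(T_v)
\end{equation}
is $1$ if the edge between $v$ and its parent is directed into $v$, and $0$
otherwise.

The preprocessing builds $T$ and applies Lemma~\ref{lm:virt}. It directs $T$ away
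from $r$, and each chord to its chosen end. So initially $y=NX_0+\one_r$. The time
is $O(n+K)$.

\subsection{Query Processing}
We now implement one call of $\textsc{Serve}(q)$.

\subsubsection{Virtual Graph}
Let $W$ be a set of \emph{terminals} that contains $r$ and both ends of every
chord. The \emph{virtual graph} $H$ is the virtual tree of $W$ together with the
chords. We call its edges \emph{links}. A link stands for a path in $G$, and these
paths are internally disjoint. The rest of $G$ consists of \emph{pendant trees},
which are subtrees $T_v$ without terminals. A simple path between two nodes of $H$
consists of whole links.

Here we take as further terminals the node $q$ and the positions of all servers
and markers. The value \eqref{eq:dir} depends only on the terminals in $T_v$. So
all edges of a link have the same direction, and pendant trees are directed away
from the root. The graph $H$ has size $O(K)$. We build it in time $O(K\log K)$ and
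find the directions of its links by one bottom-up pass.

\subsubsection{Algorithm for Query Processing}
There are three stages.

\textbf{Stage 1.} Let $Z$ be the set of nodes with a directed path to $q$. Then
$in(Z)=0$, so $Z$ contains a marker by \eqref{eq:marker}. We find in $H$ a simple
directed path, possibly empty, from a marker to $q$, and reverse it. This moves the
marker to $q$ and changes $y$ nowhere else. The other $D(V)-g\geq1$ markers are
called \emph{sources}.

\textbf{Stage 2.} Let traversing an edge cost $0$ along its direction and $1$
against it. Let $d(v)$ be the minimal cost of a walk from a source to $v$, and let
$b(v)=\min\{d(v),d(q)\}$. We compute these values at the nodes of $H$ by
Dijkstra's algorithm. The next lemma shows that $b(v)$ is the number of cells that
contain $v$. On a tree, this is the number $b$ of \cite{ky24}.

\begin{lemma}\label{lm:levels}
$\textsc{Serve}(q)$ has $d(q)$ phases, and the cell in phase $t$ is
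$\{v:d(v)\geq t\}$.
\end{lemma}
\begin{proof}
Fix the orientation obtained in Stage 1. Call $S$ \emph{closed} if $q\in S$,
$in(S)=0$ and $S$ contains no source. By \eqref{eq:marker}, the closed sets are the
tight sets containing $q$ before the first phase. A closed set contains all nodes
from which it can be reached.

We show by induction on $t\leq d(q)$ that, after $t$ phases, the tight sets
containing $q$ are the closed sets on which $d\geq t+1$. This holds for $t=0$,
because a node with $d=0$ can be reached from a source.

Suppose that it holds for some $t<d(q)$. The function $d$ does not increase along
directed edges, so $A=\{v:d(v)\geq t+1\}$ is closed. Thus $A$ is the next cell. By
Lemma~\ref{lm:phase}, we must check that a closed $S\subseteq A$ has no neighbor
outside $A$ iff $d\geq t+2$ on $S$. The condition is sufficient, because $d$
changes by at most one along an edge. Conversely, let $w\in S$ have $d(w)=t+1$. On
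an optimal walk to $w$, let the last move of cost $1$ go from $z'$ to $z$. Then $w$
can be reached from $z$, so $z\in S$, while $d(z')\leq t$. So $S$ has a neighbor
outside $A$.

For $t=d(q)$ no such sets remain, and the procedure stops. \qed
\end{proof}

\textbf{Stage 3.} By Lemma~\ref{lm:levels}, an edge is crossed in phase $t$ iff
$b$ takes the values $t-1$ and $t$ at its ends. In particular, each edge is crossed
at most once. On a pendant tree, $b$ is equal to its value at the node of
attachment, so nothing moves there.

Consider a link directed from $v$ to $w$. At distance $j$ from $w$ along the link,
$b$ equals $\min\{b(v),b(w)+j\}$. So, if $b(v)>b(w)$, one server leaves $w$ in
phase $b(w)+1$ and makes $b(v)-b(w)$ steps towards $v$. Nothing else moves on this
link. We perform each such move in time $O(1)$ by Lemma~\ref{lm:virt}, taking the
links in increasing order of $b(w)$. With this order, all arrivals at a node are
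processed before all departures from it, so a server is always available.

Every step goes against the direction of its edge, and we reverse that edge. Then
a unit of indegree moves together with the server, so $y$ does not change. In the
stored data, only the directions of the crossed chords have to be updated.

\begin{theorem}\label{th:time}
$\textsc{Cover}_N$ can be implemented with $O(n+K)$ time for preprocessing and
$O(NK\log K)$ worst-case time for a query. For $N=1$, these bounds are $O(n+g)$
and $O((k+g)\log(k+g))$.
\end{theorem}
\begin{proof}
Building $H$, Dijkstra's algorithm and sorting the links take $O(K\log K)$ time.
The rest of a call of \textsc{Serve} takes $O(K)$ time. After the call, there are
both a server and a marker at $q$. We set them aside together, which leaves the
orientation unchanged, and we return all $N$ pairs after the last call. \qed
\end{proof}

\section{Algorithm without Extra Servers}\label{sec:round}
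The number of extra servers in $\textsc{Cover}_N$ does not depend on $N$. Let
$g\geq1$ and $N=g+1$. We simulate $\textsc{Cover}_N$ and call its $K=Nk+g$ servers
\emph{tokens}. If $N$ tokens count as one server, then the total is less than
$k+1$, and we can round it down to $k$ along a spanning tree. A fixed tree does not
work, since a token that crosses a missing edge can change the rounding along a
whole cycle. We therefore move the missing edges when tokens cross them.

\subsection{Preprocessing}
The \emph{core} of $G$ is what remains after leaves are deleted repeatedly. We
choose the root $r$ in the core. The \emph{junctions} are $r$ and the nodes of
degree at least three in the core. They divide the core into paths, possibly
closed, which we call \emph{segments}. If there are $j$ junctions, then there are
$j-1+g$ segments, and counting degrees gives $2(j-1+g)\geq3(j-1)+2$. So there are
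fewer than $3g$ segments.

We compute a minimum spanning tree of the multigraph of junctions and segments,
weighted by length. Let $P_1,\dots,P_g$ be the segments outside it, and let
$\ell_i$ be the length of $P_i$. Together with a path in this tree, $P_i$ forms a
cycle $C_i$, which shares no edge with any other $P_j$. By minimality, $P_i$ is a
longest segment of $C_i$. Hence
\begin{equation}\label{eq:cycle}
|C_i|\leq3g\ell_i.
\end{equation}
We fix a direction of each $C_i$, which orders and directs the edges of $P_i$.

The algorithm keeps a \emph{cut edge} $p_i$ in each $P_i$, initially the first
edge. Deleting the cut edges leaves a spanning tree $R$ of $G$, which we root at
$r$. When $p_i$ moves, only the edges of $P_i$ between its old and new positions,
inclusive, change their membership in $R$ or their direction from child to parent.

\subsection{Query Processing}
A \emph{flow} is an antisymmetric integer function $\varphi$ on directed edges. Let
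$\partial\varphi(v)$ be its net inflow at $v$, and let
$\|\varphi\|=\sum_{e\in E}|\varphi(e)|$. Let $\gamma_i$ be the unit flow around
$C_i$.

Let $D$ be the configuration of the tokens. We keep the real servers in the
configuration $X$ defined by
\[X(R_v)=\lfloor D(R_v)/N\rfloor\quad\text{for all }v,\]
where $R_v$ is the subtree of $v$ in $R$. Since $g<N$, we have $X(V)=k$. Since the
floor is superadditive, $X(v)\geq\lfloor D(v)/N\rfloor$. So $X$ is a configuration,
and it has a server at the last query. Moving the servers from $X_0$ to the initial
$X$ costs $O(1)$, and we do it as a part of the first query.

Let $\rho$ be the flow that sends $D(R_v)\bmod N$ units from each $v\neq r$ to its
parent in $R$, and that is zero on the cut edges. Summing over the sets $R_v$ shows
that
\begin{equation}\label{eq:round}
D+\partial\rho=NX+g\one_r.
\end{equation}
Algorithm~\ref{alg:round} processes a query. Primes denote the values after the
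query.

\begin{algorithm}[ht]
\caption{$\textsc{Round}(q)$. Processing a query $q$ with $k$ servers.}
\label{alg:round}
\begin{algorithmic}
\State run $\textsc{Cover}_N(q)$, and let $\varphi$ be the net flow of the tokens
\For{$i\in\{1,\dots,g\}$}
  \State let $\res(e)=(\rho(e)-\varphi(e))\bmod N$ for the edges $e$ of $P_i$
  \If{$\res(e)=0$ for $e=p_i$ or for a later edge $e$ of $P_i$}
    \State $p'_i\gets$ the first such edge\Comment{Advance}
  \Else
    \State choose a most frequent value of $\res$ on $P_i$
    \State $p'_i\gets$ the first edge of $P_i$ with this value\Comment{Reset}
  \EndIf
  \State $c_i\gets\res(p'_i)$
\EndFor
\State $\psi\gets\bigl(\varphi+\rho'-\rho+\sum_i c_i\gamma_i\bigr)/N$
\State move the servers from $X$ to $X'$ along $\psi$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:integer}
The function $\psi$ takes integer values, and $X'=X+\partial\psi$. So the servers
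can move from $X$ to $X'$ at cost at most $\|\psi\|$.
\end{lemma}
\begin{proof}
We have $D'=D+\partial\varphi$, so \eqref{eq:round} gives
$\partial(N\psi)=N(X'-X)$. On $p'_i$, the flow $N\psi$ equals
$\varphi(p'_i)-\rho(p'_i)+c_i$, which is divisible by $N$. So, modulo $N$, the flow
$N\psi$ is supported on the tree $R'$ and has zero inflow at all nodes. Removing
leaves one by one shows that it is zero modulo $N$.

The integer flow $\psi$ decomposes into unit cycles and unit paths, where the paths
lead from nodes with $X>X'$ to nodes with $X<X'$. We send one server along each
path. \qed
\end{proof}

\begin{lemma}\label{lm:cost}
If the tokens make $s$ steps in total, then the cost of \textsc{Round} is at most
$9N^2s+O(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:integer},
\begin{equation}\label{eq:cong}
\rho'\equiv\rho-\varphi-\sum_ic_i\gamma_i\pmod N,
\end{equation}
and $c_i=0$ unless $p_i$ is reset. Suppose that an edge $e$ has $\varphi(e)=0$,
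lies on no $C_i$ whose cut edge is reset, and is not between the old and new
positions, inclusive, of a cut edge that moves. Then $\rho'(e)\equiv\rho(e)$. Also,
$e$ either remains a cut edge, or keeps its direction from child to parent, in
which both values lie in $\{0,\dots,N-1\}$. So $\rho'(e)=\rho(e)$. On all other
edges, $|\rho'(e)-\rho(e)|<2N$. An advance by $a_i\geq1$ positions affects
$a_i+1\leq2a_i$ edges. Therefore,
\begin{equation}\label{eq:psinorm}
\|\psi\|\leq3\|\varphi\|+3\sum_{i\text{ reset}}|C_i|
+4\sum_{i\text{ advanced}}a_i.
\end{equation}

Let $t_i$ be the number of resets of $p_i$, and let $s_i$ be the number of token
steps on $P_i$. Just after a reset, at least $\ell_i/N$ edges $e$ of $P_i$ have
$\rho(e)\equiv0$ by \eqref{eq:cong}, and none of them precedes $p_i$. As long as no
token crosses such an edge $e$, we have $\res(e)=0$ in every query. So $p_i$ does
not advance beyond $e$, and it is not reset. Hence all these edges are crossed
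before the next reset, and $(t_i-1)\ell_i\leq Ns_i$.

The advances of $p_i$ add up to at most $(t_i+1)\ell_i$. Summing
\eqref{eq:psinorm} over the queries and using \eqref{eq:cycle}, we bound the cost
by
\[3s+(9g+4)\sum_it_i\ell_i+O(1)\leq3s+(9g+4)Ns+O(1)\leq9N^2s+O(1).\]
This proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lm:roundtime}
The time complexity of $\textsc{Round}(q)$ is $O(gK\log K)$.
\end{lemma}
\begin{proof}
Theorem~\ref{th:time} covers the call of $\textsc{Cover}_N$. During this call we
record $\varphi$ on the chords. We then build the virtual graph $H$ whose terminals
are the junctions, the ends of the chords and cut edges, and the old and new
positions of the tokens. It has size $O(K)$, and every cut edge is a link.

Deleting these links from $H$ leaves a compressed copy of $R$. The value $D(R_v)$
is constant along a link and zero on pendant trees. So the same holds for $\rho$,
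and $X$ is supported on the nodes of $H$. One bottom-up pass computes both. Since
$\partial\varphi=D'-D$ is supported on terminals, $\varphi$ is also constant along
links and zero on pendant trees. We recover it from $D'-D$ and its values on the
chords by subtree sums in $T$.

For each $i$, we find $C_i$ in $H$ as the cycle that $p_i$ closes in $R$. Its part
between the two junctions nearest to $p_i$ is $P_i$. The function $\res$ is
constant on each link of $P_i$. So its frequencies are sums of link lengths, and
$p'_i$ is the first edge of a link, which Lemma~\ref{lm:virt} finds. This takes
$O(K)$ time for each $i$.

We add the ends of the edges $p'_i$ to the terminals, rebuild $H$, and compute
$\rho'$, $X'$ and $\psi$ in the same way. A call of \textsc{Serve} crosses an edge
at most once, so $|\varphi(e)|\leq N$ and $|\psi(e)|\leq g+3$. Thus $\psi$ consists
of $O(gK)$ unit flows on links, and we decompose it into paths and cycles in
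$O(gK)$ time. \qed
\end{proof}

\begin{theorem}\label{th:main}
On every connected unweighted graph with $n$ nodes and $n-1+g$ edges, where
$g\geq1$, \textsc{Round} is a deterministic $18(g+1)^4(k+1)$-competitive algorithm
with $k$ servers. It takes $O(n+gk+g\log g)$ time for preprocessing and
$O(g^2k\log(k+g))$ worst-case time for a query.
\end{theorem}
\begin{proof}
We have $K\leq N(k+1)$. By Theorem~\ref{th:ratio}, the tokens make at most
$2N^2(k+1)\opt(I)+O(1)$ steps, and Lemma~\ref{lm:cost} gives the ratio. The
preprocessing takes $O(n+K)$ time for $\textsc{Cover}_N$ and the segments, and
$O(g\log g)$ time for the minimum spanning tree. The query time follows from
Lemma~\ref{lm:roundtime}. \qed
\end{proof}

\section{Conclusion}
The Chrobak--Larmore rule and its implementation on a virtual tree extend to all
connected unweighted graphs. The price is one extra server for each independent
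cycle, and a ratio below twice the number of servers. For a fixed number of
cycles, the extra servers can be removed at the cost of constant factors in the
ratio and in the time. We have no lower bound that justifies the factor $g^4$ in
Theorem~\ref{th:main}. We also do not know whether the ratio $k$ itself can be
reached on a cycle with $k$ servers and $O(k\log k)$ time for a query.

\appendix
\section{Proof of Theorem \ref{th:lower}}\label{apx:lower}
\subsubsection{Part (i)}
Join two nodes, the left and right \emph{poles}, by $g+1$ internally disjoint paths
$Q_0,\dots,Q_g$ of length $k+5$. Give the nodes of each path the coordinates
$-2,\dots,k+3$ from left to right. As in the proof of Theorem~\ref{th:ratio}, we
maintain $D_F=Y+B$, where $Y$ consists of the $k$ offline servers and $B$ of $g$
\emph{helpers}.

Initially, the offline servers are at $1,\dots,k-1$ on $Q_0$ and at $0$ on $Q_1$.
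The helpers are at $k-1$ on $Q_0$ and at $0$ on each of $Q_2,\dots,Q_g$. These are
$X_0$ and $B_0$, where $T$ omits one edge at each helper. A \emph{period} consists
of the following $2k+2$ pulls.
\begin{enumerate}
\item For $j=k-1,\dots,1$, pull all nodes except the node $j$ of $Q_0$. An offline
server moves to $j+1$, and the helper moves to $j-1$.
\item Pull the nodes with coordinate at least $1$, and then those with coordinate
at least $2$. All helpers and the offline server on $Q_1$ move from $0$ to $2$.
\item For $j=2,\dots,k$, pull all nodes except the node $j$ of $Q_0$. An offline
server moves to $j-1$, and the helper moves to $j+1$.
\item Twice, pull the nodes that lie to the left of the helper of their path or,
on $Q_1$, to the left of the offline server.
\end{enumerate}
Items 1 and 3 are empty for $k=1$. Each pull costs the offline servers one step,
and they always occupy $k$ distinct nodes. All coordinates of servers stay in
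$\{0,\dots,k+1\}$. There is always exactly one helper inside each path other than
$Q_1$, so $B$ is admissible for the same reason as $B_0$. A period restores $Y$ and
$B$, so it adds a constant to $F$. The left pole belongs to $2k$ of the pulled
sets, so this constant is $2k$.

After each pull, we query nodes of $Y$ without an online server until there are
none. Let $f$ count the online pulls as before. We claim that $f=F$ after these
queries. Suppose that this held before $F$ changed to $F'=F+\one_A$, and let $Y'$
and $B'$ be the new configurations. Lemma~\ref{lm:least} keeps $f\leq F'$. So every
query takes exactly one phase, and the queries end. Then $f=F'-\one_U$ for some
$U\subseteq A$. Since $D_f\geq Y'$, we have $L\one_U\leq B'$. So the edges leaving
$U$ include no edge of $Q_1$ and at most one edge of each other path. The poles are
therefore on the same side, and each path has an even number of these edges. Hence
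no edge leaves $U$. As $A\neq V$, we get $U=\emptyset$, which proves the claim.

Next, we show that no pulled cell contains a server. At any time, $f=F+\one_S$ for
some set $S$, where $F$ is the value before the latest offline pull. Since
$D_f\geq0$, the outer end of each edge leaving $S$ is occupied in $D_F$. So no such
edge touches a pole. Thus $D_f$ has as many servers inside each path as $D_F$, and
this is at least one. A cell is connected and tight. If it contained $j\geq1$
servers, it would have $j$ independent cycles. Then it would contain $j+1$ whole
paths, and so at least $j+1$ servers, which is a contradiction.

By \eqref{eq:phi}, the online cost is now exactly $\Phi(f)$. After $t$ periods, $f$
is the constant $2kt$, and the cost is $4k(k+g)t$. The optimal cost is at most
$(2k+2)t$. Together with Theorem~\ref{th:ratio}, this proves~(i).

\subsubsection{Part (ii)}
We use an argument with acyclic orientations from \cite{bn07}. Let $S$ be a set of
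$k$ nodes that contains $r$. Order the nodes by a breadth-first search from $r$, and
direct each edge to its later end. Let $D(v)=\one_S(v)+\indeg(v)-1$, so that
$D(V)=k+g-1$. For a nonempty set $Z$, we have $\sigma_D(Z)=|Z\cap S|+in(Z)$. The
first node of $Z$ is either $r$ or has an earlier neighbor. So $D$ is admissible.

Every configuration reachable from $D$ by pulls has the form $D+Lf$. Let $v$ be the
first node at which $f$ is minimal. All earlier neighbors of $v$ have larger values
of $f$, so $(Lf)(v)\leq-\indeg(v)$. Hence $0\leq(D+Lf)(v)\leq\one_S(v)-1$. This
means that $v$ belongs to $S$ and has no server. If we query the nodes of $S$
cyclically, the algorithm must therefore move in every round, while the optimal cost
stays bounded. \qed

\end{document}
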